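# The Morse–Smale Complex of Raw Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In practice, a Morse–Smale complex is often computed by climbing the observed responses on a neighborhood graph and merging the spurious peaks. Nothing is smoothed, and it has not been known what this procedure estimates when the data are noisy. We answer the question for the Delaunay graph in two dimensions. The computed cells converge, at a polynomial rate, to the Morse–Smale cells of the conditional *median*. The noise does not shrink with the sample size, it may be heteroscedastic and have no moments, and the design need not be uniform. As a consequence, Morse–Smale regression is consistent without a pilot estimator. The proof is a law of large numbers for paths through near-critical Voronoi percolation.

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be a regression sample. There are two ways to extract a Morse–Smale complex from it. The first is to smooth the data and follow the gradient flow of the smooth estimate. The second is to join neighboring design points, walk uphill on the values $Y_i$, and merge insignificant peaks across their highest saddles. The second is the method of Gerber et al. (2010, 2013), and it is the usual one in computational topology and in watershed segmentation.

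Chen, Genovese and Wasserman (2017) developed a statistical theory for the first method. In their Remark 1 they point out that the second has no identified population target and no guarantee of convergence. There is good reason to doubt that it converges. Between two neighboring points in the plane, the signal changes by about $n^{-1/2}$ and the noise changes by about $1$. Each uphill step is therefore decided by noise, a positive fraction of the points are local maxima, and the algorithm never takes an average.

We show that the method nevertheless converges, and we identify its limit.

*Main results.*

1. *Consistency without smoothing (Theorem 1).* The algorithm finds one basin for each mode of the conditional median $m$. For some $a>0$, it assigns correctly every sample point farther than $n^{-a}$ from the basin boundaries of $m$.
2. *Convergence of the discrete paths (Theorem 2).* The paths built by the algorithm follow the gradient lines of $m$.
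3. *Morse–Smale regression (Theorem 3).* Least squares on the raw cells converges to the best piecewise linear predictor on the cells of $m$.

The results concern two dimensions and the Delaunay graph, whereas Gerber et al. use a nearest-neighbor graph. We work on a torus to avoid boundary effects. The exponent $a$ is not explicit.

*Related work.* Statistical results on gradient lines and their basins generally start from a consistent smooth estimate. Besides Chen et al. (2017), see Arias-Castro, Mason and Pelletier (2016), Qiao and Shehu (2021), and Arias-Castro and Qiao (2026).

The merging procedure comes from Beucher and Meyer (1993) and Edelsbrunner, Harer and Zomorodian (2003). Chazal et al. (2013) prove that persistence-based merging recovers the number of basins and their upper parts when the errors are uniformly small. Dey, Wang and Wang (2018) reconstruct a graph from a function that is uniformly higher near it than elsewhere. These deterministic arguments do not locate basin boundaries under noise of fixed size. On a regular grid, steepest ascent can give the wrong boundaries even without noise (Reininghaus et al., 2012).

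Percolation has been used to detect signals in noise (Arias-Castro and Grimmett, 2013). The boundary of one noisy level set is the front of gradient percolation, analyzed on the triangular lattice by Nolin (2008). Our problem is the sideways motion of a path that passes through all these fronts in turn.

We use the theory of Voronoi percolation due to Bollobás and Riordan (2006), Tassion (2016) and Vanneuville (2019). The principle that large-scale connections depend only on sites with four arms is from Kesten (1987) and Garban, Pete and Schramm (2018a,b), and Lemma 10 is a version of their stability estimates. The Möbius invariance of the Delaunay graph was exploited by Benjamini and Schramm (1998).

## 2. Morse Theory and the Raw Complex

Let $\mathbb K=\mathbb R^2/\mathbb Z^2$, and let $m$ be a Morse function on $\mathbb K$ with local modes $c_1,\dots,c_J$. Write $\pi_x$ for the gradient ascent flow from $x$. The descending $2$-manifolds and their boundary are
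$$D_j=\{x:\pi_x(s)\to c_j \text{ as } s\to\infty\},\qquad B=\mathbb K\setminus\bigcup_jD_j .$$
The same construction for $-m$ gives the ascending manifolds $A_k$. The nonempty sets $E_{jk}=D_j\cap A_k$ are the cells of the Morse–Smale complex.

We write $S\oplus r$ for the closed $r$-neighborhood of a set or point $S$. The set $B$ consists of finitely many points and curves of finite length, so $\mathsf{Leb}(B\oplus r)=O(r)$.

Now we describe the sample version. Call the points $X_i$ *sites*, and write $Y_v$ for the response at site $v$. Two sites are neighbors if their Voronoi cells touch. This defines the Delaunay graph. Let $G_t$ be its subgraph on $\{v:Y_v\ge t\}$, and call the components of $G_t$ the *$t$-clusters*. A $t$-cluster $Q$ is declared *mature* by one of two rules.

- **Size rule:** $Q$ has at least $k_n$ sites. This is the runt pruning of Stuetzle (2003).
- **Persistence rule:** $\max_{v\in Q}Y_v-t\ge\lambda$.

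**Algorithm 1 (Raw basins).** Lower $t$ from $+\infty$ to $-\infty$.

1. Suppose that $t$ reaches $Y_v$ and $v$ has a labeled neighbor. Choose any such neighbor as the *parent* of $v$. Give its label to $v$ and to all sites joined to $v$ through unlabeled sites of $G_t$. Assign parents to those sites along any spanning tree of this set rooted at $v$.
2. When an unlabeled cluster becomes mature, call it a *seed* and give it a new label.

Let $\hat D_j$ be the union of the Voronoi cells with label $j$. Running the algorithm on $-Y$ gives $\hat A_k$, and we put $\hat E_{jk}=\hat D_j\cap\hat A_k$.

If step 1 picks the steepest labeled neighbor, each estimated basin is a union of steepest-ascent basins of the data. With the persistence rule, this is the usual persistence simplification.

The *route* of a site is the path obtained by following parents to a seed. Let $\tau(v)$ be the level at which $v$ is labeled. Then $\{\tau\ge t\}$ is the union of the mature $t$-clusters, so $\tau$ does not depend on the choice of parents. For neighbors $u$ and $v$,
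$$\min\{Y_v,\tau(u)\}\le\tau(v)\le Y_v. \tag{1}$$
Call a path *rising* if $\tau$ is nondecreasing along it. Every route is rising.

## 3. Applications in Statistics

### 3.1 Segmentation and Visualization

The partition $\{\hat D_j\}$ is a watershed segmentation of scattered data. With the size rule, and with the highest labeled neighbor as parent, it uses only the ranks of the responses. The choice $k_n=\lceil n/\log n\rceil$ works for every distribution considered below.

### 3.2 Morse–Smale Regression

Identify $\mathbb K$ with $[0,1)^2$. The sample and population coefficients on a cell are
$$(\hat\mu_{jk},\hat\beta_{jk})=\operatorname*{argmin}_{\mu,\beta}\sum_{X_i\in\hat E_{jk}}(Y_i-\mu-\beta^TX_i)^2,$$
$$(\mu_{jk},\beta_{jk})=\operatorname*{argmin}_{\mu,\beta}\mathbb E\big[(Y-\mu-\beta^TX)^2\mid X\in E_{jk}\big].$$

Here the $E_{jk}$ are the cells of the conditional median. If the noise is additive and independent of $X$, or conditionally symmetric, they are also the cells of the regression function. The target is then that of Chen et al. (2017).

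In general the two targets differ. For example, let $Y=r(X)+s(X)(1-\mathsf E)$, where $s>0$ and $\mathsf E$ is an independent standard exponential variable. The regression function is $r$, but the raw complex converges to the complex of $r+(1-\log2)s$.

## 4. Theoretical Analysis

The observations are independent copies of $(X,Y)$. Let $F(x,y)=\mathbb P(Y\le y\mid X=x)$.

**Assumption (X).** $X$ has a positive $C^2$ density $q$ on $\mathbb K$.

**Assumption (Y).** The law of $Y$ has no atoms. There is a $C^3$ Morse function $m$ such that $F$ is $C^2$ near the graph of $m$, with $F(x,m(x))=1/2$ and $\partial_yF(x,m(x))>0$.

We also need one of the following conditions, according to the rule used. Let $U_j(t)$ be the component of $\{m\ge t\}$ that contains $c_j$. Let $\Lambda$ be the smallest persistence of a mode, that is, the supremum of those $s$ for which each $U_j(m(c_j)-s)$ contains only one mode.

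**Assumption (S).** The size rule is used, with $k_n=o(n)$ and $k_n=n^{1-o(1)}$. In this case we set $\lambda=0$ in all formulas.

**Assumption (P).** The persistence rule is used, $|Y-m(X)|\le\sigma$ almost surely, and $2\sigma<\lambda<\Lambda$.

An event is *negligible* if its probability is $O(n^{-A})$ for every $A$.

### 4.1 Consistency of the Raw Complex

**Theorem 1 (Consistency without smoothing).** *Assume (X), (Y), and either (S) or (P). There is $a>0$ such that, outside a negligible event, the following holds for every choice of parents. Algorithm 1 creates exactly $J$ seeds, and after renumbering, every site in $D_j\setminus(B\oplus n^{-a})$ receives label $j$. In particular,*
$$\max_j\mathsf{Leb}(\hat D_j\triangle D_j)=O(n^{-a}).$$

**Theorem 2 (Routes follow the gradient flow).** *Under the same assumptions, fix $\delta>0$. There is $a>0$ such that, outside a negligible event, the following holds for every choice of parents and every site $v\in D_j\setminus(B\oplus n^{-a})$. The route of $v$ stays within $n^{-a}$ of the gradient line $\pi_v$ until it first visits $\{m\ge m(c_j)-\lambda-\delta\}$.*

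The median appears because the critical probability of the Delaunay graph is $1/2$. Thus $G_t$ percolates where $m>t$ and breaks into small pieces where $m<t$. A route at level $t$ is held in the thin critical zone around $\{m=t\}$.

This does not yet determine the direction in which the route moves. If the design were uniform and the model linear, reflection in the gradient direction would force the mean sideways motion to vanish. In a suitable Möbius chart, the true model differs from such a model only at second order. We show that these differences rarely occur at sites that affect the route.

### 4.2 Consistency of Morse–Smale Regression

**Theorem 3 (Regression without a pilot estimator).** *Suppose that the assumptions of Theorem 1 hold for both $Y$ and $-Y$, and that $\mathbb EY^2<\infty$. There is $a>0$ such that, for every cell $E_{jk}$,*
$$\mathsf{Leb}(\hat E_{jk}\triangle E_{jk})+|\hat\mu_{jk}-\mu_{jk}|+\|\hat\beta_{jk}-\beta_{jk}\|=O_{\mathbb P}(n^{-a}).$$
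*The remaining estimated cells have total area $O_{\mathbb P}(n^{-a})$.*

## 5. Discussion

The Morse–Smale complex of unsmoothed planar data estimates the complex of the conditional median. The averaging that a smoother would perform takes place along the routes, which are made of many short and nearly unbiased steps. Three questions remain open.

- *The exact rate.* A route takes about $1/\ell$ steps of size $\ell$, with $\ell$ as in (4) below. This suggests an error of order $\sqrt\ell$. The pivotal exponent $3/4$, announced for Voronoi percolation by OpenAI (2026) and not used here, would make this $n^{-3/28}$. This rate is a conjecture. We expect smoothing to be considerably more accurate.
- *Other graphs and dimensions.* For an isotropic graph with critical probability $p_c$, we expect the conditional $(1-p_c)$-quantile to replace the median. Our proof needs planarity and the scaling relations.
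- *Grids.* A lattice has no exact reflection symmetry in most directions. Critical percolation on the triangular lattice is asymptotically isotropic, so noise may remove the grid bias that is present for noiseless data.

## Appendix: Proofs

Lemmas 5–8 confine rising paths to a wide cone around the gradient. Lemmas 9–11 show that one step of a route has almost no sideways drift. The steps are then added up in the coordinates of Lemma 12.

### A.1 Voronoi percolation and conventions

Color the cells of a unit-rate planar Poisson process black with probability $p$ and white otherwise. Let
$$\mathrm{Ann}(z;r,r')=\{z':r\le\|z'-z\|_\infty\le r'\}.$$
A *crossing component* is a component of the black part of the annulus that meets both of its boundaries. By planar duality, having two crossing components is the same as having four arms of alternating colors. Let $\alpha(r,r')$ be the probability of this event at $p=1/2$, and put $\psi(r)=r^2\alpha(1,r)$.

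For $p>1/2$, let $L(p)$ be the infimum of those $r\ge1$ for which a $4r\times2r$ rectangle has a black lengthwise crossing with probability at least $1-\epsilon_0$. Here $\epsilon_0$ is a small absolute constant.

**Theorem 4** (Vanneuville, 2019: Propositions 1.6, 1.13 and 2.7, Theorem 1.11, and Section 5.1). *There is $\beta>0$ such that the following hold for $1\le r\le r'\le r''$ and $1/2<p\le3/4$.*

1. $\alpha(r,r'')\asymp\alpha(r,r')\,\alpha(r',r'')$.
2. $\alpha(r,r')\ge c(r/r')^{2-\beta}$.
3. *At criticality, the probability of five arms across $\mathrm{Ann}(0;r,r')$, four alternating and a fifth black one using different cells, is at most $C(r/r')^2$.*
4. $\psi(L(p))\asymp(p-1/2)^{-1}$.
5. *A rectangle of bounded aspect ratio and diameter $O(L(p))$ is crossed lengthwise, in either prescribed color, with probability bounded below.*

Parts 1 and 2 give
$$c(r'/r)^\beta\le\psi(r')/\psi(r)\le C(r'/r)^2. \tag{2}$$
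For $p>1/2$ close to $1/2$, the standard Peierls argument on blocks of side $L(p)$ gives
$$\mathbb P(\text{a }2r\times r\text{ rectangle has no black lengthwise crossing})\le Ce^{-cr/L(p)}. \tag{3}$$

Black crossings are preserved by adding black points and deleting white ones. They therefore satisfy the Harris–FKG inequality for Poisson processes, and inhomogeneous models can be compared with homogeneous ones through their black and white intensities.

**Scales.** Put $N=\sqrt n$, and choose $\ell$ with
$$\ell\,\psi(N\ell)=n\ell^3\alpha(1,N\ell)\asymp1. \tag{4}$$
By (2), $cn^{-1/3}\le\ell\le n^{-c}$ for large $n$. Define
$$M=n^\epsilon,\qquad \ell_i=\ell M^i,\qquad \Delta=\ell_{-2},\qquad b=M/N.$$
Only finitely many exponents occur in the expressions $M^C$ below, and they do not depend on $\epsilon$. Fix $\epsilon>0$ so small that $M^C\ell\to0$ and $M^Cb/\ell\to0$ for all of them. In particular, a product of two of our scales $\ell_i$ is much smaller than any one of them. Throughout, $n$ is large.

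**Poissonization.** We let the sample size be Poisson with mean $n$. It equals $n$ with probability at least $c/\sqrt n$, so negligible events remain negligible for the original sample. A union of polynomially many uniformly negligible events is negligible, and we discard such events as they arise.

**Locality.** Outside a negligible event, every disc of radius $b/\log n$ contains a point. This holds for the sample, and in a fixed bounded region for every other process of intensity of order $n$ used below. Cells and edges then have diameter $o(b)$, and adding a point changes the coloring only within $o(b)$ of it. Events in regions at distance $b$ from one another are therefore independent, up to negligible errors. We also use that two Delaunay paths that cross must share a site.

**Charts.** Let $\nabla m(x)\ne0$. In complex notation, put
$$\phi(z)=x+\frac{ez}{1-\zeta z},$$
where $|e|^2q(x)=1$ and $ie$ points along $\nabla m(x)$. Then
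$$q(\phi(z))\,|\phi'(z)|^2=1+\langle\nabla\log q(x),ez\rangle+4\operatorname{Re}(\zeta z)+O(|z|^2).$$
Choose $\zeta$ so that the linear terms cancel. The map $\phi$ takes circles to circles, so it preserves the Delaunay graph near $x$. When working in the chart, we use the Voronoi cells of the transformed sites. Distances change by bounded factors.

Let $\gamma=|e|\,|\nabla m(x)|$ and $f=\partial_yF(x,m(x))\asymp1$. Writing $z=(z_1,z_2)$, we have
$$m(\phi(z))=m(x)+\gamma z_2+O(|z|^2).$$
Since $\nabla_xF=-f\nabla m$ at $(x,m(x))$, the sites with $Y\ge m(x)+t$ have intensity
$$n\big[\tfrac12+f(\gamma z_2-t)+O(|z|^2+t^2)\big] \tag{5}$$
at $z$. The total intensity is $n[1+O(|z|^2)]$. The joint intensity of position and response at $(z,m(x)+t)$ is $n[f+O(|z|+|t|)]$. All these bounds are uniform in $x$.

### A.2 Confinement of rising paths

**Lemma 5 (Circuits).** *Outside a negligible event, every $x\in\mathbb K$ is surrounded by a circuit $O_x$ of sites with $Y\ge m(x)-\ell_2$, lying at distance between $\ell_1/2$ and $\ell_1$ from $x$. Moreover:*

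*(a) If $|x-x'|\le\ell_1$, then $O_x$ and $O_{x'}$ are joined inside $x\oplus3\ell_1$ by sites with $Y\ge\min\{m(x),m(x')\}-\ell_2$.*

*(b) A connected subset of $G_t$ of diameter greater than $2\ell_1$ has all its sites in $\{m>t-\ell_2\}$.*

**Proof.** Take a square grid of mesh $\ell_1/100$. Consider a rectangle made of two adjacent squares, with center $x$, and call a site black if $Y\ge m(x)-\ell_2/2$. Near the rectangle, $m$ and $q$ vary by $O(\ell_1)$. So the black intensity is at least $nq(x)(1/2+c\ell_2)$, and the white intensity is at most $nq(x)(1/2-c\ell_2)$.

By Theorem 4 and (4), $L(1/2+c\ell_2)\le CN\ell$. By (3), a lengthwise black crossing fails with probability at most $Ce^{-cM}$. The same bound holds for crossings by sites with $Y<m(x)+\ell_2/2$.

Gluing crossings of the first kind gives the circuits $O_x$ and (a). Gluing those of the second kind gives a circuit around each site $v$, inside $v\oplus\ell_1$, on which $Y<m(v)+\ell_2$. A set as in (b) that contains $v$ meets this circuit, so $t<m(v)+\ell_2$. ∎

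Fix $\eta>0$ with $\lambda+6\eta<\Lambda$ and $6\eta\le\delta$. Put
$$t_j=m(c_j)-\lambda-6\eta,\qquad U_j^i=U_j(t_j+i\eta).$$
Each $U_j^0$ contains only one mode, so these sets are disjoint. Define
$$\mathcal R=\{x:|\nabla m(x)|\ge1/M\}\setminus\bigcup_jU_j^4 .$$

**Lemma 6 (Seeds).** *Outside a negligible event:*

*(a) $\tau(v)<m(v)+\ell_2$ for every site $v$.*

*(b) There are exactly $J$ seeds, one in each $U_j^4$. Every site in $U_j^1$ receives the label of the seed in $U_j^4$.*

*(c) If $x\notin\bigcup_jU_j^5$, then $\tau\ge m(x)-\ell_2$ on $O_x$.*

**Proof.** We first show that a mature $t$-cluster $Q$ has diameter greater than $2\ell_1$ and contains a site $v$ with $m(v)\ge t+\ell_2$.

Under (S), a disc of radius $2\ell_1$ contains fewer than $k_n$ sites. So does each band $\{|m-t|\le\ell_2\}$, whose area is $O(\sqrt{\ell_2})$ because $m$ is Morse. Both counts hold uniformly, by Poisson tail bounds. The claim then follows from Lemma 5(b).

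Under (P), $Q$ has a site $v$ with $m(v)\ge t+\lambda-\sigma$. Since $\lambda>2\sigma$, all sites within a fixed distance of $v$ belong to $G_t$, and the claim again follows.

Lemma 5(b) now gives (a). Also, $Q$ meets $O_v$, and the component of $v$ in $\{m\ge t+\ell_2\}$ contains a mode. By Lemma 5(a),
$$\text{every mature cluster contains some }O_{c_j}. \tag{6}$$

Next we show that
$$\text{the }(t_j+5\eta)\text{-cluster containing }O_{c_j}\text{ is mature}. \tag{7}$$
Under (P), this holds because $Y\ge m(c_j)-\ell_2$ on $O_{c_j}$.

Under (S), the sites of $G_{t_j+5\eta}$ are uniformly supercritical on a small fixed square around $c_j$. Divide this square into blocks of side $C/N$. Call a block good if the nearby two-block rectangles are crossed lengthwise and there is no empty disc of radius $C/(100N)$ nearby. For large $C$, the good blocks dominate a Bernoulli field of density close to one (Liggett, Schonmann and Stacey, 1997). Such a field has a cluster containing half the blocks, except with probability $e^{-cN}$ (Deuschel and Pisztora, 1996). This gives a cluster of at least $cn\ge k_n$ sites. It lies in $U_j^4$ by Lemma 5(b), so it contains $O_{c_j}$ by (6).

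The cluster in (7) lies in $U_j^4$ and contains a seed. By (6), that seed contains $O_{c_j}$. Seeds are disjoint, so (6) shows that there are no others.

Let $v\in U_j^1$. If its route ends within $2\ell_1$ of $v$, it ends in seed $j$. Otherwise it meets $O_v$, which belongs to the $(t_j+\eta/2)$-cluster of $O_{c_j}$. That cluster is mature and lies in $U_j^0$, and the route cannot leave it. This proves (b).

For (c), take a mode $c_j$ in the component of $x$ in $\{m\ge m(x)\}$. Since $x\notin U_j^5$, we have $m(x)<t_j+5\eta$. The circuits $O_x$ and $O_{c_j}$ lie in the same $(m(x)-\ell_2)$-cluster, which is mature by (7). ∎

The next lemma shows that a path cannot travel far along a level curve without meeting a way up.

**Lemma 7 (Gates).** *Outside a negligible event, the following holds for all $t$ and all sites $v$ with $|\nabla m(v)|\ge1/M$. Let $\Gamma$ be a path in $G_t$ from $v$ that ends at its first site outside $v\oplus\ell_5$. Then some site of $\Gamma$ is joined, within $G_{t+\Delta}\cap(v\oplus2\ell_5)$, to a circuit $O_{x'}$ with $m(x')\ge t+2\ell_2$.*

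**Proof.** *Part 1: construction of gates.* Fix $x$ with $|\nabla m(x)|\ge1/(2M)$. Work in its chart, and normalize $m(x)=0$. Choose $\rho$ with $\gamma\rho\,\psi(N\rho)\asymp1$. By (2), $c\ell\le\rho\le C\ell_1$, and hence $\gamma\rho\ge2\Delta$. By (2) and Theorem 4,
$$L(\tfrac12+k\gamma\rho)\asymp N\rho\ \text{ for fixed }k>0,\qquad L(\tfrac12+k\gamma\rho)\le Ck^{-1/2}N\rho\ \text{ for }k\ge1. \tag{8}$$

Consider a slab $\Sigma=[s,s+\rho]\times[-\ell_4,\ell_4]$ with $|s|\le2\ell_4$. Its central square is $[s,s+\rho]\times[0,\rho]$. A *gate* is a chain of cells crossing $\Sigma$ from bottom to top, with $Y<0$ on an initial part and $Y\ge\gamma\rho$ on the rest. We claim that a gate exists with probability at least $c$. Define two events.

- $\mathsf{Low}$: the cells with $Y<0$ cross $\Sigma\cap\{z_2\le\rho\}$ vertically and the central square horizontally.
- $\mathsf{High}$: the cells with $Y\ge\gamma\rho$ cross $\Sigma\cap\{z_2\ge0\}$ vertically.

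Write $\mathbf P$ for probability conditional on the positions of the sites. Reveal the set $\mathcal W$ of cells with $Y<0$ that are joined to the bottom, within $\Sigma$, by such cells. Given $\mathcal W$, the other responses are independent. Each has either its original law or that law conditioned on $Y\ge0$.

On $\mathsf{Low}$, the set $\mathcal W$ crosses the central square horizontally. For such a fixed $\mathcal W$, consider the event that the top is joined to $\mathcal W$ within $\Sigma$ by a possibly empty chain of other cells with $Y\ge\gamma\rho$. This event is increasing, does not involve the responses in $\mathcal W$, and contains $\mathsf{High}$. Hence
$$\mathbf P(\text{gate})\ge\mathbf P(\mathsf{Low})\,\mathbf P(\mathsf{High}).$$

Now color the same sites afresh, making the site at $z$ black with probability $\frac12+f\gamma(|z_2|-4\rho)$. By (5), this is at most $\mathbb P(Y<0\mid z)$ when $z_2\le\rho+b$. It is also at most $\mathbb P(Y\ge\gamma\rho\mid z)$ when $z_2\ge-b$. Let $\mathsf V$ be the event that black crosses $\Sigma$ vertically and the central square horizontally. Then both factors above are at least $\mathbf P(\mathsf V)$. By Jensen's inequality, a gate has probability at least $\mathbb P(\mathsf V)^2$, up to a negligible error.

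The event $\mathsf V$ follows from vertical crossings of the rectangles $[s,s+\rho]\times[k\rho,(k+2)\rho]$ and horizontal crossings of the squares $[s,s+\rho]\times[k\rho,(k+1)\rho]$, for $|k|\le\ell_4/\rho+2$. Near the $k$th of these, the coloring dominates homogeneous percolation with $p=\frac12+f\gamma\rho(|k|-8)$. Each crossing has probability at least $c$, by (8) and Theorem 4(5). For large $|k|$, it has probability at least $1-Ce^{-c\sqrt{|k|}}$ up to a negligible error, by (3). The FKG inequality gives $\mathbb P(\mathsf V)\ge c$, which proves the claim.

Each of the regions $\ell_4\le\pm z_1\le2\ell_4$ contains $M$ slabs at mutual distance at least $\rho$. Outside a negligible event, both regions therefore contain a gate. We require this for all admissible $x$ in a grid of mesh $1/n$.

*Part 2: use of gates.* If $\Gamma$ has a site $x'$ with $m(x')\ge t+2\ell_2$, then it meets $O_{x'}$ and we are done. Otherwise $|m-t|\le2\ell_2$ on $\Gamma$, by Lemma 5(b). Choose a grid point $x$ within $C\ell_3$ of $v$ such that $t-\Delta\le m(x)\le t$.

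In the chart at $x$, the path $\Gamma$ stays in $|z_2|\le C\ell_3$ and runs from $|z_1|\le C\ell_3$ to $|z_1|\ge c\ell_5$. So it shares a site with a gate. That site has $Y\ge t\ge m(x)$, and hence lies on the upper part of the gate. On the upper part, $Y\ge m(x)+2\Delta\ge t+\Delta$. Its last site $x'$ has $m(x')\ge t+c\ell_3$, and the upper part meets $O_{x'}$. ∎

**Lemma 8 (Cone bound).** *Outside a negligible event:*

*(a) A path that starts at $v\in\mathcal R$ and has constant $\tau$ stays in $v\oplus\ell_5$.*

*(b) If a rising path of diameter greater than $2\ell_1$ ends at $v'\in\mathcal R$, then $|\tau(v')-m(v')|\le\ell_2$.*

*(c) Every rising path $\Gamma\subset\mathcal R$ from $v$ to $v'$ satisfies*
$$\operatorname{diam}\Gamma\le M^8\big(m(v')-m(v)+4\ell_2\big). \tag{9}$$

**Proof.** A rising path from $v$ lies in $G_{\tau(v)}$. By Lemmas 7 and 6(c), $\tau$ increases by at least $\Delta$ by the time the path leaves $v\oplus\ell_5$. This proves (a). For (b), the path meets $O_{v'}$, and we apply Lemma 6(a) and (c).

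Part (c) is immediate if $\operatorname{diam}\Gamma\le10\ell_1$. Otherwise, let $v_0$ be the first site farther than $2\ell_1$ from $v$. By (b), $\tau(v_0)\ge m(v)-2\ell_2$. Therefore
$$0\le\tau(v')-\tau(v_0)\le m(v')-m(v)+3\ell_2.$$
Cut the rest of $\Gamma$ at successive exits from discs of radius $\ell_5$. This gives
$$\operatorname{diam}\Gamma\le5\ell_1+3\ell_5\big(1+(\tau(v')-\tau(v_0))/\Delta\big).$$
Since $\ell_5/\Delta=M^7$, (9) follows. ∎

### A.3 Stability of arm events

**Lemma 9 (Rerouting).** *Suppose that two colorings agree outside $\{\|z'-z\|_\infty<b\}$, and that $\mathrm{Ann}(z;b,r)$ has at most one crossing component. Consider a curve that is black in one coloring and has both endpoints outside $\{\|z'-z\|_\infty<r\}$. It can be made black in both colorings by replacing part of it with a curve in the annulus.*

**Proof.** If the curve enters the inner square, it crosses the annulus just before its first entrance and just after its last exit. These two crossings lie in the same component, and we join them within it. ∎

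Put $R=\ell_{26}$. Let $\omega_0$ be a planar Poisson process in which each color has intensity $n(1/2-R)$. Let $\mathcal D$ be an independent Poisson process of *defects*, with intensity at most $CnR$.

An *admissible coloring* is the Voronoi coloring of $\omega_0$ together with any subset of $\mathcal D$, colored arbitrarily. Let $\mathsf{Arm}_4(z;r,r')$ be the event that some admissible coloring has at least two crossing components in $\mathrm{Ann}(z;r,r')$. Define $\mathsf{Arm}_6$ in the same way with three components. Both events hold by convention if $r\ge r'$.

**Lemma 10 (Arms in the presence of defects).** *For $b\le r\le r'\le\ell$,*
$$\mathbb P(\mathsf{Arm}_4(z;r,r'))\le M^C\alpha(Nr,Nr'),\qquad \mathbb P(\mathsf{Arm}_6(z;r,r'))\le M^C(r/r')^2 .$$

**Proof.** Let $r_k=M^k/N$, so that $r_1=b$. For those $k\ge1$ with $r_k\le\ell M^{-32/\beta}$, we prove by induction that, uniformly in $z$,
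$$\mathbb P(\mathsf{Arm}_4(z;2r_k,r_{k+1}))\le C_k\,\alpha(M^k,M^{k+1}),\qquad \mathbb P(\mathsf{Arm}_6(z;2r_k,r_{k+1}))\le C_kM^{-2}. \tag{10}$$
There are at most $1/\epsilon$ such $k$, so the constants stay bounded as $n\to\infty$.

The earlier cases of (10), locality and Theorem 4 give
$$\mathbb P(\mathsf{Arm}_4(z';b,r_k))\le CM^2\alpha(1,Nr_k).$$
For $k=1$, this is trivial by Theorem 4(2). By the Mecke formula, (4) and (2), the expected number of defects $z'\in\mathrm{Ann}(z;2r_k,r_{k+1})$ for which $\mathsf{Arm}_4(z';b,r_k)$ holds is at most
$$CnR\,r_{k+1}^2\,M^2\alpha(1,Nr_k)=CM^{30}\ell\,\psi(Nr_k)\le CM^{30}(r_k/\ell)^\beta\le CM^{-2}.$$

Suppose that there is no such defect and that one of the events in (10) occurs. Choose a colored set of defects that realizes the event and is minimal under inclusion. By Lemma 9, removing a defect farther than $r_k$ from the complement of the annulus would not change the connections between boundary points. So the minimal set contains no such defect.

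The required crossing components are therefore present in $\mathrm{Ann}(z;4r_k,r_{k+1}/2)$ for $\omega_0$ alone. For two components, this has probability at most $C\alpha(M^k,M^{k+1})$. Three components give five arms in a slightly smaller annulus, so their probability is at most $CM^{-2}$. Since $\alpha(M^k,M^{k+1})\ge cM^{-2}$, this proves (10).

Finally, multiply (10) over the annuli contained in $\mathrm{Ann}(z;r,r')$. The scales omitted at the two ends cost a factor $M^C$. ∎

### A.4 One step of a route

Put $h=\ell_6$ and $H=\ell_{17}$. Call $x$ *regular* if $x\oplus\ell_{27}\subset\mathcal R$.

**Lemma 11 (One step has almost no sideways drift).** *Let $x$ be regular, with chart $\phi$. There are a random variable $\Xi$ and an event $\mathsf{Bad}$, determined by the data in $\{-4h<m-m(x)<H+4h\}$ and by independent auxiliary randomness, with the following properties.*

*(a) $|\Xi|\le R$, $\ |\mathbb E\,\Xi|\le M^C\ell^2$, and $\mathbb P(\mathsf{Bad})\le M^C\ell$.*

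*(b) Outside $\mathsf{Bad}$ and a negligible event, for every choice of parents, some piece of a route lies in $x\oplus R$, starts within $h$ of $x$, and ends within $h$ of $\phi(\Xi,H/\gamma)$.*

**Proof.** Work in the chart and normalize $m(x)=0$. Define a window, a source, a source zone and a target by
$$W=\{|z_1|\le R,\ -3h\le\gamma z_2\le H+3h\},\qquad S=[-\ell_2,\ell_2]\times\{0\},$$
$$Z=[-2\ell_2,2\ell_2]^2,\qquad T=\{|z_1|\le R/2,\ \gamma z_2=H+2h\}.$$
On $W$ we have $m=\gamma z_2+O(R^2)$.

*Part 1: coupling with a symmetric model.* Give each site in $W$ the mark $Y$ if $-h\le Y<H$, the mark $+\infty$ if $Y\ge H$, and the mark $-\infty$ if $Y<-h$. Let $\nu$ be the intensity of this marked process.

Let $\nu'$ be its linearization. At $z$, it gives mass $n[\frac12+f(\gamma z_2-H)]$ to $+\infty$, density $nf$ to $[-h,H)$, and mass $n[\frac12-f(\gamma z_2+h)]$ to $-\infty$. By (5) and the bounds following it, $|\nu-\nu'|$ has mass at most $CnR^2$ per unit area.

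Realize the two processes on $W$ as
$$\omega=\omega_0\cup\mathcal D_0\cup\mathcal E,\qquad \omega'=\omega_0\cup\mathcal D_0\cup\mathcal E',$$
with four independent Poisson parts. The process $\omega_0$ is as in Section A.3, with black meaning $+\infty$ and white meaning $-\infty$. The union $\omega_0\cup\mathcal D_0$ has intensity $\nu\wedge\nu'$. The processes $\mathcal E$ and $\mathcal E'$ have intensities $(\nu-\nu')_+$ and $(\nu'-\nu)_+$.

The parts of $\omega$ are obtained by thinning the data, and $\mathcal E'$ is auxiliary. Extend $\omega_0$ to the plane outside $W$ with further auxiliary points. Lemma 10 applies with $\mathcal D=\mathcal D_0\cup\mathcal E\cup\mathcal E'$.

*Part 2: definition of $\Xi$.* Call a site of $\omega$ *free* if its mark is finite and it lies outside $Z$. Given a set $V$ of free sites, color black the sites of $V$, the sites marked $+\infty$, and the sites in $Z$ with finite marks. Color all other sites white. Put $\Phi(V)=1$ if a black curve joins $S$ to $T$, and $\Phi(V)=0$ otherwise.

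Start with all free sites and examine them in increasing order of their marks. Delete each one whose deletion keeps $\Phi=1$. Let $I$ be the set that remains, and put $I=\emptyset$ if $\Phi=0$ at the start. This selects the optimal path in the sense of strong disorder (Cieplak, Maritan and Banavar, 1994).

Let $\Xi$ be the first coordinate of the site of $I$ with the largest second coordinate, or $0$ if $I$ is empty. Define $\Phi'$, $I'$ and $\Xi'$ from $\omega'$ in the same way. The law of $\omega'$ and the sets $S,Z,T$ are invariant under $z_1\mapsto-z_1$. Hence $\mathbb E\,\Xi'=0$.

*Part 3: the two models usually agree.* By Lemma 10 and (4), the expected number of $z\in\mathcal E\cup\mathcal E'$ for which $\mathsf{Arm}_4(z;b,\ell)$ holds is at most
$$CnR^2\,\mathsf{Leb}(W)\,M^C\alpha(1,N\ell)\le M^C\ell. \tag{11}$$
Suppose that there is no such $z$.

Consider the worst coloring, in which all points of $\mathcal E\cup\mathcal E'$ are present and white and all free sites are white. Within $2\ell_1$ of $S\cup T$, its black intensity is at least $n(\frac12+ch)$ and its white intensity is at most $n(\frac12-ch)$. As in Lemma 5, outside a negligible event it has a black circuit in $\mathrm{Ann}(z;\ell_1/2,\ell_1)$ for every $z$ within sup-distance $\ell$ of $S\cup T$. Each such circuit meets the nearby segment, $S$ or $T$.

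Let $V$ and $V'$ be sets of free sites of $\omega$ and $\omega'$ that agree on $\mathcal D_0$. Pass from the first coloring to the second by deleting the points of $\mathcal E$ and inserting those of $\mathcal E'$, one at a time. A change farther than $\ell$ from $S\cup T$ does not affect the connection, by Lemma 9. A change closer than this does not affect it either, since a connecting curve can reach the segment along the surrounding circuit. Thus $\Phi(V)=\Phi'(V')$.

It follows that both deletion procedures discard all free sites outside $\mathcal D_0$ and make the same decisions on $\mathcal D_0$. So $I=I'$. By (11), $|\mathbb E\,\Xi|\le2R\,M^C\ell\le M^{C'}\ell^2$.

*Part 4: definition of $\mathsf{Bad}$.* For distinct defects $u$ and $o$, put $d=\max\{3b,\min(\|u-o\|_\infty,\ell)\}$. Let $\mathsf{Bad}$ be the event that some such pair satisfies
$$\mathsf{Arm}_6(u;b,d/3),\qquad\mathsf{Arm}_4(o;b,d/3),\qquad\mathsf{Arm}_4(u;2d,\ell). \tag{12}$$
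The nontrivial annuli in (12) are at distance at least $b$ from each other and from $u$ and $o$. By locality, Lemma 10 and Theorem 4, the probability of (12) is at most $M^C(Nd)^{-2}\alpha(1,N\ell)$. Also, $\int_W(Nd)^{-2}\,do\le M^C/n$. The Mecke formula for pairs and (4) give
$$\mathbb P(\mathsf{Bad})\le(CnR)^2\,\mathsf{Leb}(W)\,\frac{M^C}{n}\,\alpha(1,N\ell)\le M^{C'}\ell .$$
This completes (a).

*Part 5: the selected path is rising.* From now on, assume the conclusions of Lemmas 5–8. At distance more than $b$ from $\partial W$, the graph of $\omega$ inside $W$ is the graph of the data. Let
$$W'=\{|z_1|\le R/4,\ -2h\le\gamma z_2\le H+h\}.$$

The function $m$ increases along vertical lines in $W$. By Lemma 5(a), the circuits along the vertical axis join $S$ to $T$ through sites with $Y\ge-\ell_2$. Hence $\Phi(I)=1$. Choose a self-avoiding path $P$ of sites, black in the coloring given by $I$, whose first cell meets $S$ and whose last cell meets $T$. By the deletion rule, $P$ contains all of $I$.

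For $u\in I$, let $P_u$ be the part of $P$ strictly before $u$. We claim:
$$\text{no site of }P_u\text{ equals or neighbors a site }v\in W'\oplus\ell_5\text{ with }\tau(v)>Y_u. \tag{13}$$
Indeed, the $\tau(v)$-cluster of $v$ contains a seed, so Lemma 7 applies to a path in that cluster. It leads from $v$ to a nearby circuit $O_{x'}$. The circuits vertically above $x'$ then lead to $T$. Thus $v$ is joined to $T$ inside $W$ by sites with $Y\ge\tau(v)>Y_u$. When $u$ was examined, all these sites were black, as were those of $P_u$. If (13) failed, $u$ would have been deleted.

Let $p,p'$ be consecutive sites of $P$, with $p\in W'$, $\tau(p)<H$ and $p'\notin Z$. Either $Y_{p'}\ge H$ or $p'\in I$. In both cases $Y_{p'}\ge\tau(p)$, using (13) in the second. By (1),
$$\tau(p')\ge\tau(p). \tag{14}$$

Let $p^\dagger$ be the first site of $P$ that lies outside $W'$ or has $\tau\ge H$. It is not in $Z$, by Lemma 6(a). By (14), the piece of $P$ from its last earlier visit to $Z$ up to $p^\dagger$ is rising. By (9), this piece stays in $\{m\ge-C\ell_2\}$ and has diameter $O(\ell_{25})$. So it cannot leave $W'$ through the bottom or the sides. If it leaves through the top, Lemma 8(b) gives $\tau(p^\dagger)\ge H$. Thus $\tau(p^\dagger)\ge H$ in every case, and by (13) all of $I$ comes before $p^\dagger$.

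The predecessor of $p^\dagger$ has $Y=\tau<H$ by (1), and has $m\ge H-2\ell_2$ by Lemma 6(a). So it belongs to $I$. The site $u^*\in I$ that defines $\Xi$ therefore has $m(u^*)\ge H-3\ell_2$.

Let $P^*$ be the piece of $P$ that ends at $u^*$ and starts just after the last earlier visit to $Z$. It is rising and has $\tau<H$. By Lemma 8, $m(u^*)\le H+\ell_2$ and $\operatorname{diam}P^*=O(\ell_{25})$. In particular, $u^*$ is within $C\ell_3$ of $(\Xi,H/\gamma)$.

Call a site of $P^*$ an *outlet* if $\tau$ is strictly larger at the next site of $P^*$. By (1), an outlet $u$ has $Y_u=\tau(u)<H$, so $u\in I$. By Lemma 8(a), the first outlet is within $C\ell_5$ of the origin and the last is within $C\ell_5$ of $u^*$.

*Part 6: a route passes through the same outlets.* We first show that, outside $\mathsf{Bad}$, no $u\in I$ has neighbors $u',u''$ with
$$Y_u<\tau(u')<\min\{\tau(u''),H\}. \tag{15}$$

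Suppose that (15) holds. Let $o$ be the site whose arrival labeled $u'$, so that $Y_o=\tau(u')$. In the graph on $\{Y>Y_o\}$, let $Q$, $Q'$ and $Q''$ be the components of $u'$, of the parent of $o$, and of $u''$. If $u'=o$, take $Q=\emptyset$.

We have $\tau=Y_o$ on the connected set $Q\cup\{o\}$. By Lemma 8(a), $o\in W$. Both $u$ and $o$ have finite marks, so both are defects. The components $Q'$ and $Q''$ contain seeds and differ from $Q$.

Color black the sites of $W$ with $Y>Y_o$, and color its other sites white. This coloring is admissible, and $Q$ and $Q'$ give the second event in (12).

Now also color $P_u$ black, which is again admissible. Near $u$, (13) shows that $P_u$ neither meets nor neighbors $Q\cup Q''$. The three sets therefore give distinct black components there. The sets $P_u$ and $Q''$ extend from $u$ beyond distance $\ell$, since $u\notin Z$ and $Q''$ contains a seed. The set $Q$ extends from $u$ to $o$. This gives the other two events in (12). When $Q$ is empty, $d=3b$ and only the third event is needed. Hence $\mathsf{Bad}$ occurs.

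Assume now that $\mathsf{Bad}$ does not occur, and let $u,\tilde u$ be consecutive outlets of $P^*$. The successor of $u$ on $P^*$ has $\tau=Y_{\tilde u}\in(Y_u,H)$. Since $\tau(u)=Y_u$, the parent of $u$ also has $\tau>Y_u$. As (15) is excluded, these two values of $\tau$ are equal. So the parent of $u$ was labeled on the arrival of $\tilde u$, and its route passes through $\tilde u$.

The route of the first outlet therefore visits all the outlets in order. By Lemma 8(a), it stays within $C\ell_5$ of them while doing so. This proves (b). ∎

### A.5 Proofs of the theorems

**Lemma 12 (Coordinates along a gradient line).** *There is $\theta>0$ with the following property. Let $x_0\in D_j$ satisfy $d(x_0,B)\ge M^{-\theta}$ and $m(x_0)\le t_j+2\eta$. Then there are a tube $\mathcal T$ of regular points around the gradient line through $x_0$, and a $C^2$ function $\xi$ on $\mathcal T$, such that $\xi(x_0)=0$, $\nabla\xi\perp\nabla m$, and $(\xi,m)$ maps $\mathcal T$ diffeomorphically onto*
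$$[-1/M,\,1/M]\times[m(x_0)-1/M,\ t_j+3\eta].$$
*The first two derivatives of this map and of its inverse are bounded by $M^{1/2}$.*

**Proof.** Up to level $t_j+3\eta$, the line avoids $U_{j'}^0$ for $j'\ne j$ and stays at a fixed distance from all modes. We first bound the time it takes to reach that level.

Around each critical point that is not a mode, take two small concentric discs. A *visit* begins when the line is in the inner disc and ends when it leaves the outer one. Each completed visit raises $m$ by a fixed amount, so the number of visits is bounded. The time spent outside visits is also bounded, since $|\nabla m|\ge c$ there.

Suppose that a visit starts at time $s$ and lasts for time $s'$. By hyperbolicity, $\pi_{x_0}(s)$ is within $Ce^{-cs'}$ of the stable set of the critical point, which is part of $B$. The set $B$ is invariant, so flowing backward gives $d(x_0,B)\le Ce^{Cs-cs'}$. Thus $s'\le C(1+s+\theta\log M)$. By induction over the visits, the total time is at most $C(1+\theta\log M)$.

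Let $\xi$ be signed arclength on the level curve through $x_0$, extended to be constant along gradient lines. A gradient line meets each level at most once, so $(\xi,m)$ is injective. We have $|\nabla m(x_0)|\ge cM^{-\theta}$. By Gronwall's inequality and the time bound, $1/|\nabla m|$ and the first two derivatives of the flow and its inverse are at most $CM^{C\theta}$. For small $\theta$, the inverse function theorem gives all the assertions. ∎

**Proof of Theorems 1 and 2.** Fix $x_0$ as in Lemma 12, taken from a grid of mesh $1/n$. Put
$$s_k=m(x_0)+k(H+8h),$$
and let $K$ be the last index with $s_K\le t_j+5\eta/2$. Then $K\le C/H$.

*Part 1: two barriers.* For each $k<K$, apply Lemma 11 at every $x\in\mathcal T$ with $m(x)=s_k$ and $\xi(x)\in\ell_{15}\mathbb Z$, using independent auxiliary variables. The data used for different $k$ lie in disjoint bands, so the resulting families are independent.

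Since $\nabla\xi\perp\nabla m$, in the chart at $x$ we have
$$\xi(\phi(z))=\xi(x)+\kappa z_1+O(M|z|^2),\qquad|\kappa|\le CM^{1/2}. \tag{16}$$
Put $\Theta^\pm(x)=\kappa\,\Xi$ outside $\mathsf{Bad}$, and $\Theta^\pm(x)=\pm\ell_{27}$ on $\mathsf{Bad}$. By Lemma 11(a),
$$|\Theta^\pm(x)|\le\ell_{27},\qquad|\mathbb E\,\Theta^\pm(x)|\le M^C\ell^2.$$

Set $\xi_0^+=2\ell_{15}$. Given $\xi_k^+$, let $x_k^+$ be the point with coordinates $(\xi_k^+,s_k)$. Define $\xi_{k+1}^+$ by rounding
$$\xi_k^++\Theta^+(x_k^+)+2\ell_{15}$$
up to a multiple of $\ell_{15}$. Define $\xi_k^-$ symmetrically, starting from $-2\ell_{15}$ and using $\Theta^-$. Stop either sequence if its absolute value exceeds $1/(2M)$.

The point $x_k^\pm$ is determined by the earlier bands. By the Azuma–Hoeffding inequality, outside a negligible event,
$$\max_{k\le K}|\xi_k^\pm|\le2\ell_{15}+K(3\ell_{15}+M^C\ell^2)+M\sqrt K\,\ell_{27}\le CM^{-2}. \tag{17}$$
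Here we used $\ell_{15}/H=M^{-2}$ and $\sqrt K\,\ell_{27}\le M^C\sqrt\ell$. In particular, neither sequence is stopped. The barriers do not depend on the choice of parents.

*Part 2: routes stay between the barriers.* Let $v_0$ be a site within $1/n$ of $x_0$. For $k\ge1$, let $v_k$ be the first site on its route with $m\ge s_k$. We prove by induction that $v_k$ exists, lies in $\mathcal T$, and satisfies
$$\xi_k^-+\ell_{15}\le\xi(v_k)\le\xi_k^+-\ell_{15}. \tag{18}$$
This is clear for $k=0$. Assume it for some $k<K$.

The route must eventually reach a seed, and $\mathcal T$ contains none. By (9) and (17), it reaches level $s_{k+1}$ within distance $C\ell_{25}$ of $v_k$, without leaving $\mathcal T$. Call this piece $\Gamma$. We prove the upper bound in (18) for $k+1$. The lower bound is symmetric.

If $\mathsf{Bad}$ occurs at $x_k^+$, the bound follows from $|\xi(v_{k+1})-\xi(v_k)|\le\ell_{27}$. Otherwise, Lemma 11(b) gives a piece $\Gamma'$ of a route in $\mathcal T$ that starts within $h$ of $x_k^+$. By (16), its last site $u$ satisfies
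$$|m(u)-s_{k+1}|\le Ch,\qquad\xi(u)=\xi_k^++\Theta^+(x_k^+)+o(\ell_{15}).$$

We use the following consequence of (9). If the endpoints of a rising path in $\mathcal T$ differ in $m$ by $O(h)$, then they differ in $\xi$ by $O(M^{1/2}\ell_{14})=o(\ell_{15})$.

Suppose first that $\Gamma$ and $\Gamma'$ share a site. The two routes then coincide from that site on, so $u$ and $v_{k+1}$ are joined by a rising piece of $\Gamma\cup\Gamma'$. Hence $\xi(v_{k+1})=\xi(u)+o(\ell_{15})$.

Suppose instead that they are disjoint. For a large constant $C_0$, each contains an arc crossing the rectangle
$$\mathcal T\cap\{s_k+C_0h\le m\le s_{k+1}-C_0h\}$$
from bottom to top. Up to $o(\ell_{15})$, the arc of $\Gamma$ starts at $\xi(v_k)$ and ends at $\xi(v_{k+1})$. To the same accuracy, the arc of $\Gamma'$ starts at $\xi_k^+$ and ends at $\xi(u)$. By (18), the first arc starts at the smaller value of $\xi$. Disjoint crossings of a rectangle keep their order, so $\xi(v_{k+1})\le\xi(u)+o(\ell_{15})$.

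In both cases $\xi(v_{k+1})\le\xi_{k+1}^+-\ell_{15}$, which completes the induction.

*Part 3: conclusion.* By (17), (18) and Lemma 12, the route of $v_0$ up to $v_K$ stays within $CM^{-3/2}$ of $\pi_{v_0}$. The site $v_K$ lies in $\mathcal T\cap\{m\ge t_j+2\eta\}$, which is contained in $U_j^1$. By Lemma 6(b), $v_0$ has label $j$.

Take a union bound over the grid points $x_0$, and put $a=\epsilon\min(\theta,1)/2$. Let $v$ be a site in $D_j\setminus(B\oplus n^{-a})$.

If $m(v)\ge t_j+\eta$, then $v\in U_j^1$. So $v$ has label $j$, and the assertion of Theorem 2 is empty. Otherwise the nearest grid point satisfies the hypotheses of Lemma 12, and the argument above applies with $v_0=v$. This proves Theorem 2 and the labeling statement in Theorem 1.

The number of seeds is given by Lemma 6(b). Voronoi cells have diameter $o(b)$, so $\hat D_j\triangle D_j\subset B\oplus2n^{-a}$. This gives the area bound. ∎

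**Proof of Theorem 3.** Apply Theorem 1 to $Y$ and to $-Y$, with a common exponent $a_0<1$. Outside a negligible event, all the sets $\hat E_{jk}\triangle E_{jk}$ lie in one deterministic set $\mathcal N$ of area $O(n^{-a_0})$. This includes the pairs with $D_j\cap A_k=\emptyset$, and it proves the area statements.

By the Cauchy–Schwarz and Markov inequalities,
$$\frac1n\sum_i(1+|Y_i|)\,\mathbf 1(X_i\in\mathcal N)=O_{\mathbb P}(n^{-a_0/2}).$$
So the normal equations on $\hat E_{jk}$, divided by $n$, differ from those on $E_{jk}$ by $O_{\mathbb P}(n^{-a_0/2})$. The latter differ from their population versions by $O_{\mathbb P}(n^{-1/2})$. The population Gram matrix is invertible because $E_{jk}$ is open and nonempty and $q>0$. The theorem follows with $a=a_0/2$. ∎
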